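# Which Distributions Are Limits of the Maximal Depth Estimators for Regression and Multivariate Location?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The root-$n$ limits of Tukey's deepest point and of the maximal depth regression estimator are described implicitly, by a Gaussian max–min problem. We ask what shapes these limits can have. In dimension $p\ge k+2$, every symmetric distribution on $R^k$ is approximated arbitrarily well, in the weak topology, by the asymptotic distribution of $k$ coordinates of either estimator. For the deepest point, finite mixtures of centered normal distributions suffice. For regression we use normal errors whose variance depends smoothly on the covariates. The condition $p\ge k+2$ is sharp for the deepest point, and it is sharp for regression when $k=1$. In dimension two, all standardized linear functionals of the limit obey a single sub-Gaussian bound. In dimension three, a coordinate can be nearly Cauchy or nearly supported on two points.

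*AMS subject classifications.* Primary 62E20, 62G35; secondary 62H12, 62J05, 60G15.

*Key words and phrases.* Asymptotic distribution, half-space depth, linear programming, optimal transport, regression depth.

## 1. Introduction

The deepest point of Tukey (1975) and the maximal depth regression of Rousseeuw and Hubert (1999) are two standard extensions of the median. Let $S$ be the unit sphere in $R^p$, $p\ge2$. The data are either points $X_i\in R^p$, or pairs $(x_i,y_i)$ with $w_i=(1,x_i')'\in R^p$. Apart from conventions about zero signs, the estimator $T_n$ solves

$$
\max_t\min_{u\in S}\sum_{i=1}^n\operatorname{sgn}\big(u'(X_i-t)\big)
\quad\text{or}\quad
\max_t\min_{u\in S}\sum_{i=1}^n\operatorname{sgn}(y_i-w_i't)\operatorname{sgn}(u'w_i).
\tag{1.1}
$$

Take the true parameter to be zero. Nolan (1999) and He and Portnoy (1998) for $p=2$, and Bai and He (1999) for general $p$, described the limit of $\sqrt n\,T_n$ as the solution of

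$$
\max_t\min_{u\in S}\{W(u)-\mu(u)'t\}.
\tag{1.2}
$$

Here $W$ is a Gaussian process and $\mu$ is a deterministic function, which we call the drift. See also Massé (2002) and Zuo (2018).

Formula (1.2) shows that the limit is symmetric, but reveals little else about its shape. Later work, such as Chen, Gao and Ren (2018), Gao (2020) and Minsker and Shen (2024), bounds the size of the error. We know of no study of the range of distributions that (1.2) can produce. One might expect them all to be bell-shaped. The ordinary median has a normal limit, and Chernoff's distribution, the best known arg-max limit, is log-concave [Balabdaoui and Wellner (2014)]. For multivariate arg-max limits, even the continuity of the distribution function is a recent result [Cattaneo, Cox, Jansson and Nagasawa (2025)].

We show that, up to weak approximation, symmetry is the only restriction on $p-2$ coordinates of the limit. Large families of limits are known for $L_1$ estimators [Knight (1998)] and for isotonic regression [Mallick, Sarkar and Kuchibhotla (2023)]. There they arise from nonstandard local behavior of a distribution function or regression function. Our models are smooth and do not change with $n$, and the rate is always $\sqrt n$.

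The idea is that rare but very informative observations change $\mu$ and hardly change $W$. This lets us turn (1.2) into a linear program with a randomly oriented objective. Two coordinates are spent on driving the solution to a prescribed part of the feasible set. There the right-hand sides of the constraints are minima of many independent Gaussian terms, so they are almost deterministic. They can be made to trace any convex function $\varphi$. The remaining coordinates of the solution are then close to $\pm\nabla\varphi(\theta)$ for a Cauchy vector $\theta$, and optimal transport supplies a suitable $\varphi$. The flexibility of solution maps of parametric programs is familiar in control theory; see Hempel, Goulart and Lygeros (2015). Our task is to produce the required program from a sampling model.

Section 2 defines the models and gives the common tools. Section 3 treats regression with heteroscedastic errors. Section 4 treats the deepest point; its construction is simpler and may be read first. Section 5 shows that the two extra dimensions are necessary for the deepest point, and for a single regression coefficient. The lemmas are proved in the Appendix.

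## 2. Attainable distributions

We use two classes of models.

**(L)** The $X_i$ are i.i.d. from a finite mixture of nondegenerate normal distributions with mean zero.

**(R)** The $(x_i,y_i)$ are i.i.d. with $y=\sigma(x)e$, where $e$ is standard normal and independent of $x$. The density of $x$ and the function $\sigma$ are smooth and positive. Outside a compact set, the density is a multiple of the standard normal density and $\sigma$ is constant.

The models in (L) satisfy conditions (N1)–(N3) of Bai and He (1999). Those in (R) are of the heteroscedastic type considered in their Section 2 and Remark 3.2.

Let $\nu$ be a finite measure on $R^p$, of total mass $|\nu|$, that vanishes on hyperplanes through the origin. With $B$ a Gaussian white noise of intensity $\nu$, put

$$
W_\nu(u)=\int\operatorname{sgn}(u'z)\,B(dz),\qquad \Delta(u,v)=\nu\{z:(u'z)(v'z)<0\}.
$$

The process $W_\nu$ is odd and depends only on the direction of $u$. Half-spaces form a VC class, so Dudley's entropy bound [van der Vaart and Wellner (1996)] gives continuous paths and

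$$
E\max|W_\nu|\le C|\nu|^{1/2},\qquad
E\sup_{\Delta(u,v)\le r}|W_\nu(u)-W_\nu(v)|\le C\{r\log(1/r)\}^{1/2}.
\tag{2.1}
$$

The second bound is for $|\nu|=1$ and $r\le1/2$, and $C$ depends only on $p$. If $\nu$ has a nondegenerate normal component, then $W_\nu$ has almost surely a unique maximizing direction in any fixed closed cone [Kim and Pollard (1990), Lemma 2.6]. We write $W^\circ$ for the process with $\nu=N(0,I)$.

In (1.2), $W=W_\nu$ with $\nu$ the distribution of $X$ or of $w$. The drift is, respectively,

$$
\mu(u)=2p_u(0)u\qquad\text{or}\qquad \mu(u)=\sqrt{2/\pi}\;E\{\sigma(x)^{-1}w\operatorname{sgn}(u'w)\},
$$

where $p_u$ is the density of $u'X$. Since $W$ and $\mu$ are odd, the solutions of (1.2) form the set $\mathcal S$ of minimizers of the convex function

$$
G(t)=\max_{u\in S}\{W(u)-\mu(u)'t\}.
\tag{2.2}
$$

**Lemma 2.1.** *Under (L) or (R), and for any choice among the maximal depth estimators, $\sqrt n\,T_n$ is tight. Each of its weak limit points is the distribution of a random vector $T$, defined jointly with $W$, such that $T\in\mathcal S$ almost surely.*

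We will control all of $\mathcal S$, so we never need it to be a single point.

**Definition.** A distribution $\rho$ on $R^k$ is *attainable in dimension $p$*, under (L) or under (R), if for every $\varepsilon>0$ the class contains a model with the following property. For every choice of the estimator, all weak limit points of the last $k$ coordinates of $\sqrt n\,T_n$ lie within Prohorov distance $\varepsilon$ of $\rho$.

An attainable distribution is symmetric about zero. Indeed, reversing the signs of the $X_i$ or $y_i$, and then of the estimate, gives another choice of the estimator with the reflected distribution.

Call a random compact set $\mathcal T$ *realizable* if there are models whose solution sets $\mathcal S_m$ can be coupled with $\mathcal T$ so that $\sup_{t\in\mathcal S_m}\operatorname{dist}(t,\mathcal T)\to0$ in probability. A limit of realizable sets in this sense is realizable. So is a positive multiple of a realizable set, since we may rescale $X$ or $\sigma$. In particular, $\nu$ need not have mass one.

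Both constructions lead to the same linear program. Let $V$ be a nonzero, rotation invariant random vector in $R^{k+1}$, and write

$$
V=|V_1|\,\chi\,(1,\theta).
\tag{2.3}
$$

Then $\chi$ is a symmetric sign, and $\theta$ is an independent standard Cauchy vector in $R^k$. For an integer $L$, let $\Xi=L^{-1/2}\{-L,-L+2,\dots,L\}^k$. Given $r:\Xi\to R$, consider the program in $(\alpha,s)\in R\times R^k$:

$$
\text{maximize }\ \alpha+\theta's\quad\text{subject to}\quad \alpha+\xi's\le r(\xi),\quad\xi\in\Xi.
\tag{2.4}
$$

**Lemma 2.2.** *Let $\rho$ be a distribution on $R^k$ and let $\varepsilon>0$. There are a convex function $\varphi$, an integer $L$ and a number $\eta>0$ such that $\nabla\varphi(\theta)$ has distribution $\rho$, $\varphi<0$ on $\Xi$, and the following holds with probability at least $1-\varepsilon$. The point $\theta$ is interior to the convex hull of $\Xi$, and whenever $\max_\Xi|r-\varphi|\le\eta$, every solution of (2.4) satisfies $\|s-\nabla\varphi(\theta)\|\le\varepsilon$.*

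The next lemma produces the right-hand sides $r(\xi)$ out of Gaussian noise.

**Lemma 2.3.** *Given $\varphi,\Xi,\eta,\varepsilon$ as above, the following holds for all large $J$. Let $\Pi$ be any polytope in the hyperplane $\{u_2=1\}$. Let $a_{\xi j}$, for $\xi\in\Xi$ and $j\le J$, be vertices of $\Pi$ with disjoint relatively open neighborhoods $N_{\xi j}$. There is an absolutely continuous measure $\nu_1$, whose mass does not depend on $\Pi$ or on the neighborhoods, such that*

$$
W_{\nu_1}(u)=Z+\sum_{\xi,j}Y_{\xi j}(u),\qquad u\in\Pi,
$$

*where $Z$ does not depend on $u$ and $Y_{\xi j}$ vanishes outside $N_{\xi j}$. With probability at least $1-\varepsilon$, both $\min_jY_{\xi j}(a_{\xi j})$ and $\min_j\min_\Pi Y_{\xi j}$ are within $\eta$ of $\varphi(\xi)$ for every $\xi$.*

We also use the stability of linear programs [Robinson (1977)]. If a program has a strictly feasible point and a nonempty bounded solution set, then every program with nearby coefficients is solvable, and all its solutions are near that set. This applies to (2.4) when $\theta$ is interior to the convex hull of $\Xi$.

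## 3. Limiting distributions of the maximal depth regression

**Theorem 3.1.** *Let $k\ge1$ and $p\ge k+2$. Under (R), a distribution on $R^k$ is attainable in dimension $p$ if and only if it is symmetric about zero.*

Two more lemmas are needed. Let $c_1,c_2,\dots$ be finitely many nonzero vectors spanning $R^p$. The hyperplanes orthogonal to them divide $R^p$ into closed cones, which we call cells. For a cell $C$, put $m_C=\sum_j\operatorname{sgn}(u'c_j)c_j$, where $u$ is interior to $C$.

**Lemma 3.1.** *Let $\nu\ne0$ be finite and absolutely continuous. Let $D$ be positive definite and put $q(u)=Du/(u'Du)^{1/2}$. For every $\tau>0$, the set of minimizers of*

$$
G_\tau(t)=\max_C\max_{u\in C\cap S}\{W_\nu(u)-m_C't-\tau q(u)'t\}
$$

*is realizable under (R).*

**Lemma 3.2.** *Let $p\ge3$. Let $M_+$, $M_-$ and $M_0$ be the maxima of $W^\circ$ over $\{u_1\ge0\}$, $\{u_1\le0\}$ and $\{u_1=0\}$. Then $M_0<\min(M_+,M_-)$ almost surely.*

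**Proof of Theorem 3.1.** We may take $p=k+2$, since additional coordinates can be assigned the point mass at zero. Fix a symmetric $\rho$ and $\varepsilon>0$, and take $\varphi,L,\eta$ from Lemma 2.2. We next fix a large integer $K$, and finally let $\delta\to0$. Random $o(\cdot)$ terms are meant in probability. Write $u=(u_1,u_2,\tilde u)$ with $\tilde u\in R^k$.

*Step 1: The construction.* Let $\mathcal B=K^{-1}\mathbb Z^k\cap[-L-1,L+1]^k$, and let $N$ be its cardinality. An affine hyperplane of $R^k$ contains at most $N/K$ points of $\mathcal B$. As the vectors $c_j$ we take

$$
c_b^\pm=\frac1{2N}\Big(1,\ \pm\big(1+\tfrac12\delta^2\|b\|^2\big),\ b\Big),\qquad b\in\mathcal B,
$$

$$
c_{ig}=L^{-1/2}\big(\delta^3,\ -\delta^2g,\ \tilde e_i\big),\qquad 1\le i\le k,\quad 1\le g\le L,
$$

where $\tilde e_i$ is the $i$th unit vector of $R^k$. Define

$$
\Pi=\{u:\ u_2=1,\ \ u'c_b^+\ge0\ge u'c_b^-\text{ for all }b\}.
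$$

This polytope is bounded uniformly in $\delta$. In terms of $u=(u_1,1,\delta^2v)$, it is given by

$$
|u_1|\le1+\delta^2\min_b\big(\tfrac12\|b\|^2-b'v\big).
$$

The minimum is attained at the points $b$ nearest to $v$. Hence, for small $\delta$, $\Pi$ has a vertex above the center $v$ of each lattice cube of $\mathcal B$.

The equations $u'c_{ig}=0$ read $v_i=g-\delta u_1$. They cut $\Pi$ into pieces $\Pi_\xi$, $\xi\in\Xi$, which generate cells $C_\xi$ with

$$
m_{C_\xi}=\big(o(\delta),\ 1+o(\delta),\ \xi\big).
\tag{3.1}
$$

Each piece contains $J=K^k$ vertices of $\Pi$ that lie on none of the cutting hyperplanes. Apply Lemma 2.3 to these vertices, with neighborhoods that avoid those hyperplanes. With the two processes independent, set

$$
D=\operatorname{diag}(\delta^4,\delta^{-4},I_k),\qquad W(u)=W^\circ(Du)+\delta W_{\nu_1}(u).
$$

This is $W_\nu$ for $\nu=N(0,D^2)+\delta^2\nu_1$, so Lemma 3.1 applies.

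*Step 2: Reduction to a linear program.* Every $c_j$ has a positive first coordinate. Thus there is a cell $C_+$ on which all signs are positive. Put $C_-=-C_+$ and $m=m_{C_+}$. The vector $m$ stays bounded, and $m_1\to1$, $m_2\to0$. Let $u_\pm$ maximize $W$ on $C_\pm$, and put

$$
d_\delta=\tfrac12\{W(u_+)+W(u_-)\},\qquad \ell_\delta=\tfrac12\{W(u_+)-W(u_-)\}.
$$

Write $\gamma=Du/\|Du\|$. For small $\delta$, the inequality $\pm\gamma_1\ge2\delta$ implies $u\in C_\pm$, which in turn implies $\pm\gamma_1\ge0$. Therefore

$$
d_\delta\to d=\tfrac12(M_++M_-),\qquad \ell_\delta\to\ell=\tfrac12(M_+-M_-).
$$

On all other cells, $|\gamma_1|\le2\delta$ and hence $|W|\le M_0+o(1)$. By Lemma 3.2,

$$
d-M_0>|\ell|.
\tag{3.2}
$$

The cells $C_\pm$ show that $G_0\ge d_\delta$. Since $W$ is odd, equality holds exactly on the polytope

$$
P=\Big\{t:\ m't=\ell_\delta,\quad m_C't\le d_\delta+\min_CW\ \text{ for all }C\ne C_\pm\Big\}.
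\tag{3.3}
$$

At $t=\ell_\delta e_1/m_1$ we have $|m_C't|\le|\ell_\delta|$. By (3.2), all the inequalities in (3.3) are strict there, with probability tending to one. We work on this event.

Put $z=q(u_+)+q(u_-)$, and let $\mathcal T$ be the set of maximizers of $z't$ over $P$. We claim that, for fixed $\delta$, the minimizers of $G_\tau$ accumulate in $\mathcal T$ as $\tau\to0$. They accumulate in $P$ because $G_\tau\to G_0$. Averaging the terms at $u_+$ and $u_-$ gives

$$
G_\tau(t)\ge d_\delta-\tau z't/2\qquad\text{for all }t.
$$

Conversely, let $t\in P$ satisfy the inequalities strictly. At $t+\tau ae_1$, the maxima over $C_\pm$ equal $d_\delta\mp\tau am_1-\tau q(u_\pm)'t+o(\tau)$, and the other cells are inactive. Choosing $a$ to balance these two values gives $\min G_\tau\le d_\delta-\tau z't/2+o(\tau)$. Such points $t$ are dense in $P$, which proves the claim.

*Step 3: The objective.* Let $\gamma_\pm\in S$ maximize $W^\circ$ on the two hemispheres. Neither lies on the equator, by Lemma 3.2. Since $q(u)=\gamma/(\gamma'D^{-1}\gamma)^{1/2}$,

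$$
\delta^{-2}z\ \to\ \frac{\gamma_+}{|\gamma_{+,1}|}+\frac{\gamma_-}{|\gamma_{-,1}|}=(0,V).
$$

If $V=0$, then $\gamma_-=-\gamma_+$. This is impossible, because $W^\circ$ is odd and $M_\pm>0$. The distribution of $V$ is rotation invariant, so (2.3) defines $\chi$ and $\theta$. Suppose for now that $\chi=1$.

*Step 4: The active constraints.* Let $t^\delta$ be the point with $m't^\delta=\ell_\delta$, second coordinate $d_\delta+W^\circ(e_2)+\delta Z$, and last $k$ coordinates zero. Then $t^\delta\to(\ell,\kappa,0)$, where $\kappa=d+W^\circ(e_2)$. By (3.2), $\kappa>|\ell|$.

On $\Pi$, the direction $\gamma$ is within $O(\delta^4)$ of $e_2$. By (2.1),

$$
\min_{C_\xi}W=W^\circ(e_2)+\delta Z+\delta r(\xi)+o(\delta),\qquad r(\xi)=\min_j\min_\Pi Y_{\xi j}.
$$

Write $t=t^\delta+\delta(\beta,\alpha,s)$. The equation in (3.3) expresses $\beta$ as a linear function of $(\alpha,s)$ with bounded coefficients. Keep for the moment only the inequalities of the cells $C_\xi$. By (3.1) and Step 3, maximizing $z't$ is then the program (2.4), with coefficients perturbed by $o(1)$. On the events of Lemmas 2.2 and 2.3, its solutions stay bounded and satisfy

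$$
\|s-\nabla\varphi(\theta)\|\le\varepsilon+o(1).
\tag{3.4}
$$

*Step 5: The remaining constraints.* By (3.2), $K$ can be chosen so large that

$$
|\ell|+\kappa/K<d-M_0
\tag{3.5}
$$

with probability at least $1-\varepsilon$. We show that the omitted inequalities then hold at $t^\delta$ with a margin bounded away from zero.

Let $\delta\to0$ along a sequence, and let $u$ be interior to an omitted cell $C$, scaled so that $\|(u_2,\tilde u)\|=1$. Pass to a subsequence along which $(u_2,\tilde u)$ converges, $u_1$ converges in $[-\infty,\infty]$, and the signs $\sigma_b^\pm=\operatorname{sgn}(u'c_b^\pm)$ are constant. Then

$$
m_C't^\delta\to A=\frac1{2N}\sum_b\{(\ell+\kappa)\sigma_b^++(\ell-\kappa)\sigma_b^-\}.
$$

Suppose that $\lim u_2>0$. Then $\gamma\to e_2$, so $d_\delta+W(u)\to\kappa$. As $u$ is outside the cone over $\Pi$, some $\sigma_b^+$ equals $-1$ or some $\sigma_b^-$ equals $1$. Hence $A\le\kappa-(\kappa-|\ell|)/N<\kappa$.

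Suppose instead that $\lim u_2\le0$. If $\sigma_b^+>\sigma_b^-$, then $|u_1+b'\tilde u|\le2u_2\to0$ and $\|\tilde u\|\to1$. All such $b$ therefore lie on one affine hyperplane, and $A\le|\ell|+\kappa/K$. By (3.5), this is less than $d-M_0\le\liminf\{d_\delta+W(u)\}$.

The margin is thus established, and the solutions found in Step 4 are exactly the points of $\mathcal T$.

Reversing the signs of $W^\circ$ and $W_{\nu_1}$ reverses $\mathcal T$ and $\chi$ and leaves $\theta$ unchanged. This handles $\chi=-1$. For small $\delta$, outside an event of probability $O(\varepsilon)$, the last $k$ coordinates of every point of $\delta^{-1}\mathcal T$ are within $2\varepsilon$ of $\chi\nabla\varphi(\theta)$. This vector has distribution $\rho$, because $\rho$ is symmetric. Step 2 and Lemmas 3.1 and 2.1 complete the proof. □

**Remark 3.1.** Dividing $(w_i,y_i)$ by $\sigma(x_i)$ does not change (1.1). Theorem 3.1 therefore also holds for regression through the origin with i.i.d. standard normal errors. The proof does not cover models that have both an intercept and a constant error variance.

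## 4. Limiting distributions of the deepest point in $R^p$

For location, an arbitrarily small contamination of one normal distribution is enough.

**Theorem 4.1.** *Let $k\ge1$ and $p\ge k+2$. Under (L), a distribution on $R^k$ is attainable in dimension $p$ if and only if it is symmetric about zero. The mixtures can be chosen so that one component has weight arbitrarily close to one.*

The following lemma replaces Lemma 3.1.

**Lemma 4.1.** *Let $\nu$ be the sum of a nondegenerate centered normal distribution and a finite absolutely continuous measure. Let $W_\nu$ attain its maximum $d$ at $u^*\in S$. Let $a_0,a_1,\dots$ be finitely many pairwise nonparallel vectors spanning $R^p$. Then the solution set of*

$$
\text{maximize }\ u^{*\prime}t\quad\text{subject to}\quad|a_j't-W_\nu(a_j)|\le d\ \text{ for all }j
\tag{4.1}
$$

*is realizable under (L), by mixtures in which the weight of one component tends to $1/|\nu|$.*

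**Proof of Theorem 4.1.** Again take $p=k+2$. Fix $\rho$ and $\varepsilon$, and take $\varphi,L,\eta,J$ from Lemmas 2.2 and 2.3. For $\xi\in\Xi$ and $j\le J$, put $\xi_j=\xi+j\delta\tilde e_1$ and

$$
a_0=(0,1,0),\qquad a_{\xi j}=\big(1-\delta^2\|\xi_j\|^2,\ 1,\ \xi_j\big).
$$

For small $\delta$, all these points are vertices of their convex hull $\Pi$. Indeed, among them $a_0$ alone minimizes $u_1$, and $a_{\xi j}$ alone maximizes $u_1+2\delta^2\xi_j'\tilde u$. Apply Lemma 2.3 with neighborhoods that exclude $a_0$, and set

$$
D=\operatorname{diag}(\delta^4,1,\delta^4I_k),\qquad W(u)=W^\circ(Du)+\delta W_{\nu_1}(u).
$$

The corresponding measure $\nu$ has mass $1+O(\delta^2)$.

Let $\delta\to0$. Then $d\to\max W^\circ>0$, and the direction of $Du^*$ tends to the maximizer of $W^\circ$, which is uniform on $S$. Hence a positive multiple of $u^*$ tends to $\chi(1,0,\theta)$, with $\chi$ and $\theta$ as in (2.3). The directions of the vectors $Da_{\xi j}$ are within $O(\delta^4)$ of $e_2$. So (2.1) gives

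$$
W(a_{\xi j})=W(a_0)+\delta Y_{\xi j}(a_{\xi j})+o(\delta).
$$

Suppose that $\chi=1$, and substitute

$$
t=\big(2d,\ W(a_0)-d,\ 0\big)+\delta(\alpha-\beta,\ \beta,\ s)
$$

in (4.1). Keep the lower constraint for $a_0$ and the upper constraints for the $a_{\xi j}$. Up to $o(1)$ changes in the coefficients, the program becomes

$$
\text{maximize }\ \alpha-\beta+\theta's\quad\text{subject to}\quad\beta\ge0,\qquad\alpha+\xi's\le Y_{\xi j}(a_{\xi j}).
$$

Its solutions have $\beta=0$, and $(\alpha,s)$ solves (2.4) with $r(\xi)=\min_jY_{\xi j}(a_{\xi j})$. The omitted constraints have slack $2d+o(1)$. Thus (3.4) holds for all solutions of (4.1), on the events of Lemmas 2.2 and 2.3. The case $\chi=-1$ and the rescaling by $\delta^{-1}$ are handled as in Section 3. □

**Remark 4.1.** The theorems limit what can be done by splitting the data into $h\ge2$ equal batches. For a symmetrically distributed estimator, the range of the batch estimates covers the parameter with probability at least $1-2^{1-h}$ [Kuchibhotla, Balakrishnan and Wasserman (2024)]. Now let $p\ge3$ and let $\rho$ be uniform on $\{-1,1\}$. With probability close to $2^{1-h}$, all batches make nearly the same nonzero error. Hence the Student interval built from the batch estimates has worst-case asymptotic coverage at most $1-2^{1-h}$ over (L) or (R), however large its fixed multiplier.

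**Remark 4.2.** Approximation cannot in general be replaced by equality, since the limit under any one model has sub-Gaussian tails. Our models also mix very different scales, and we make no claim about the sample size at which the limit becomes accurate.

## 5. Why two extra dimensions are needed

A random variable $Y$ is called sub-Gaussian if $E\exp(cY^2)<\infty$ for some $c>0$.

**Theorem 5.1.** *Consider (L) with $p\ge2$, or (R) with $p=2$.*

(i) *If $k\ge p-1$, every distribution on $R^k$ that is attainable in dimension $p$ makes some nonzero linear functional sub-Gaussian. In particular, the standard Cauchy distribution on $R^k$ is not attainable.*

(ii) *For $p=2$ there is an absolute constant $C$ such that, for every model, every random $T\in\mathcal S$ and every $c\ne0$, we have $0<E|c'T|<\infty$ and*

$$
P\big(|c'T|>x\,E|c'T|\big)\le2\exp(-x^2/C),\qquad x>0.
$$

Call the problem (2.2) *radial* if $|\nu|=1$ and $\mu(u)=f(u)u$, with $f$ even, positive and continuous. Call it *normalized* if, in addition, the convex hull of $\mu(S)$ lies between the centered balls of radii $p^{-1/2}$ and $1$. By John's theorem, a linear change of coordinates normalizes any radial problem. Since $G(T)\le G(0)$ and $W$ is odd, $|\mu(u)'T|\le2\max W$ for all $u$. A normalized problem therefore has

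$$
\|T\|\le2\sqrt p\,\max W.
\tag{5.1}
$$

By (2.1) and Borell's inequality, this is a sub-Gaussian bound that depends only on $p$. Heavy tails can thus be approached only by magnifying directions in which $T$ is very small. The next lemma limits the number of such directions.

**Lemma 5.1.** *Let $p\ge2$, and let $T_m$ be solutions of a sequence of normalized radial problems. There are no lines $\mathcal L_m$ through the origin such that $\operatorname{dist}(T_m,\mathcal L_m)\to0$ in probability.*

**Proof of Theorem 5.1.** The problem is radial under (L). Under (R) with $p=2$, $\mu$ is the gradient of a norm. It is injective on $S$ because the design density is positive. Hence $u\mapsto\mu(u)/\|\mu(u)\|$ is an odd homeomorphism of the circle. It maps half-circles to half-circles, so it carries each function $\operatorname{sgn}(u'w)$ to a function of the same form. After this reparametrization the problem is radial.

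For (i), it suffices to take $k=p-1$, by passing to a marginal. An attainable distribution is a weak limit of vectors $A_mT_m$, where $T_m$ solves a normalized problem and $A_m$ is a $(p-1)\times p$ matrix. If the smallest of the $p-1$ singular values of $A_m$ tended to infinity, then $T_m$ would approach the line $\ker A_m$, contrary to Lemma 5.1. So along a subsequence there are unit vectors $c_m\to c$ with $A_m'c_m$ bounded. By (5.1), the functional $c$ is sub-Gaussian under the limit.

For (ii), normalize the problem and take $\|c\|=1$. Then $|c'T|$ is the distance from $T$ to a line. Lemma 5.1 gives an absolute constant $r>0$ with $P(|c'T|>r)>r$. Hence $E|c'T|\ge r^2$, and (5.1) gives the bound. □

**Remark 5.1.** Unimodality already fails in the plane. Use Lemma 4.1 with $a_0=(0,1)$, $a_1=(1,1)$ and $W(u)=W^\circ(\delta^4u_1,u_2)$. As in Section 4, the first coordinate of the solution tends to $2\chi\max W^\circ$. This variable is symmetric. It is not unimodal, because $P(\max W^\circ<r)=O(r^2)$. Unimodal distributions form a weakly closed set. So for some bivariate normal mixture, no weak limit of the first coordinate of $\sqrt n\,T_n$ is unimodal.

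## APPENDIX

**Proof of Lemma 2.1.** Let $U_n(t)$ be $n^{-1/2}$ times the maximum over $u$ of the sum in (1.1). The data are almost surely in general position. Hence $T_n$ minimizes $U_n$ up to $O(n^{-1/2})$, whichever way zero signs are counted.

The summands form a bounded Donsker class. Let $\bar m(u,t)$ denote their mean. Taking $u=-t/\|t\|$ shows that $\max_u\bar m(u,t)\ge c\min(\|t\|,1)$ for some $c>0$. Since $U_n(0)=O_p(1)$, we obtain $\sqrt n\,T_n=O_p(1)$.

Uniformly in $u$ and in bounded $t$, we have $\sqrt n\,\bar m(u,t/\sqrt n)\to-\mu(u)'t$, and the summand at $t/\sqrt n$ tends in $L_2$ to the summand at zero. Thus $U_n(\cdot/\sqrt n)$ converges weakly to $G$, uniformly on compact sets. In any joint weak limit along a subsequence, the limit of $\sqrt n\,T_n$ minimizes $G$. □

**Proof of Lemma 2.2.** By McCann (1995), an absolutely continuous distribution on $R^k$ can be mapped to any distribution on $R^k$ by the gradient of a convex function $\varphi$. Here $\varphi$ is finite everywhere, because $\theta$ has full support.

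The $s$-components of the solutions of (2.4) are the subgradients at $\theta$ of the lower convex envelope of $r$. If $L\to\infty$ and $\max_\Xi|r-\varphi|\to0$, these envelopes converge pointwise to $\varphi$. Their subgradients then converge to $\nabla\varphi$ wherever it exists [Rockafellar (1970), Theorem 24.5], which is almost everywhere. This gives $L$ and $\eta$. Finally, subtract a constant from $\varphi$ to make it negative on $\Xi$. □

**Proof of Lemma 2.3.** Let $O_{\xi j}$ be the set of $z$ such that $z'a_{\xi j}<0$ and $z'u>0$ for all $u\in\Pi\setminus N_{\xi j}$. These sets are open and disjoint. They are nonempty because each $a_{\xi j}$ is a vertex. Put on $O_{\xi j}$ an absolutely continuous measure of mass $\sigma_\xi^2/4$, where

$$
\sigma_\xi=|\varphi(\xi)|\,(2\log J)^{-1/2},
$$

and let $\nu_1$ be the sum of these measures. The decomposition holds with $Z=B(R^p)$ and

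$$
Y_{\xi j}(u)=-2B\{z\in O_{\xi j}:z'u<0\}.
$$

The variables $Y_{\xi j}(a_{\xi j})$ are independent $N(0,\sigma_\xi^2)$. Their minimum over $j$ tends to $\varphi(\xi)$ in probability as $J\to\infty$. Also $\operatorname{Var}Y_{\xi j}(u)\le\sigma_\xi^2$, so (2.1) and Borell's inequality give

$$
P\Big(\min_\Pi Y_{\xi j}<-\sigma_\xi(C+x)\Big)\le e^{-x^2/2},
$$

with $C$ depending only on $p$. A union bound over $j$ shows that $\min_j\min_\Pi Y_{\xi j}\ge\varphi(\xi)-o_p(1)$, uniformly in the choice of $\Pi$ and the neighborhoods. □

**Proof of Lemma 3.1.** By rescaling, assume $|\nu|=1$. Replacing $z$ by $z/z_1=(1,x')'$ does not change the covariance of $W_\nu$, and it turns $\nu$ into a density $f$ for $x$. Choose densities $f_m$ as in (R) with $f_m\to f$ in $L_1$. Couple the white noises through their common intensity $\min(f,f_m)$. By (2.1), the processes converge uniformly in probability.

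The norm $h(u)=\sum_j|c_j'u|+\tau(u'Du)^{1/2}$ has the form $\int|c'u|\,\lambda(dc)$, the last term coming from a multiple of a normal distribution. Approximate $\lambda$ by finitely many atoms with nonzero first coordinates. Rescale each atom to have first coordinate one, adjusting its mass, and then smooth it. This gives smooth, compactly supported functions $g_m\ge0$ with

$$
h_m(u)=\int|w'u|\,g_m(x)\,dx\to h(u).
$$

Define $\sigma_m$ by $\sqrt{2/\pi}\,/\sigma_m=g_m/f_m+\epsilon_m$, where $\epsilon_m>0$ and $\epsilon_m\int\|w\|f_m\to0$. The resulting model belongs to (R), and its drift is $\nabla h_m+o(1)$, uniformly on $S$.

If $u_m\to u$, all limit points of $\nabla h_m(u_m)$ lie in the subdifferential $\partial h(u)$ [Rockafellar (1970), Theorem 24.5]. This is the convex hull of the vectors $m_C+\tau q(u)$ over the cells containing $u$. It is a single point when $u$ is interior to a cell. Consequently the functions (2.2) of these models converge pointwise to $G_\tau$. They are convex and $G_\tau$ is coercive, so their minimizers accumulate in the set of minimizers of $G_\tau$. □

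**Proof of Lemma 3.2.** We may take $\nu$ uniform on $S$. Let $F(\psi)$ be the maximum of $W^\circ$ over the unit vectors $(a\sin\psi,a\cos\psi,\tilde u)$ with $a\ge0$, and put

$$
\Lambda=\limsup_{\psi\downarrow0}\{F(\psi)-F(0)\}/\psi.
$$

By the Denjoy–Young–Saks theorem [Saks (1937)], the upper right derivative of a finite function equals $-\infty$ only on a null set. Since $F$ is stationary, Fubini's theorem gives $\Lambda>-\infty$ almost surely.

Let $\mathcal F$ be generated by the values of $W^\circ$ on the equator $\{u_1=0\}$, and let $\omega$ be the maximizer there. It is uniform on the equator. By reflection symmetry, it suffices to prove $\Lambda>0$ on $\{\omega_2>0\}$, where $F(0)=M_0$.

For $r>0$, put

$$
g_r(z)=\operatorname{sgn}(z_1)I(|z'\omega|\le r),\qquad h_r(u)=\int g_r(z)\operatorname{sgn}(u'z)\,\nu(dz).
$$

Under the reflection $z_1\mapsto-z_1$, the function $g_r$ is odd, while $\mathcal F$ depends only on the even part of the white noise. By the Cameron–Martin theorem, adding $ah_r$ to $W^\circ$, with $a>0$, changes its conditional distribution given $\mathcal F$ by at most $a\|g_r\|_{L_2(\nu)}$ in total variation.

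The function $h_r$ vanishes on the equator. Let $u\in S$ satisfy $u_1\ge0$ and $\|u-\omega\|\le r$, and let $\bar u$ be its reflection. Every unit vector $z$ with $(u'z)(\bar u'z)<0$ has $|z'\omega|\le r$. Therefore

$$
h_r(u)=\tfrac12\int g_r(z)\{\operatorname{sgn}(u'z)-\operatorname{sgn}(\bar u'z)\}\,\nu(dz)=\Delta(u,\bar u)\ge2u_1/\pi.
$$

The maximizers defining $F(\psi)$ tend to $\omega$ as $\psi\downarrow0$. So the shift increases $\Lambda$ by at least $2a\omega_2/\pi$, and

$$
P(\Lambda\le0\mid\mathcal F)\le P(\Lambda\le-2a\omega_2/\pi\mid\mathcal F)+a\|g_r\|_{L_2(\nu)}.
$$

Let $r\to0$ and then $a\to\infty$. □

**Proof of Lemma 4.1.** The distribution of $W_\nu$ depends only on the symmetrized measure that $\nu$ induces on $S$. As $h\to0$, the angular distributions of $N(0,zz'+h^2I)$, $z\in S$, form an approximate identity for even functions on $S$. Hence the symmetrized angular part of the second summand of $\nu$ is a total variation limit of those of finite normal mixtures. By (2.1), the corresponding processes can be coupled to converge uniformly. Dilating all components by a large factor leaves the process unchanged and makes their drift negligible.

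We now add components that supply the drift. A component $N(0,\Sigma)$ of weight $\epsilon$ contributes $\epsilon\sqrt{2/\pi}\,u/(u'\Sigma u)^{1/2}$. So for any positive definite $M$, the drift $u/(u'Mu)^{1/2}$ is obtained with arbitrarily small weight, and hence with a negligible effect on the process.

Fix $0<\tau<\min_j\|a_j\|$ and put $\hat a_j=a_j/\|a_j\|$. Use $M=\tau^{-2}I$ and, for each $j$,

$$
M_j=(\|a_j\|-\tau)^{-2}\hat a_j\hat a_j'+m^2(I-\hat a_j\hat a_j').
$$

The total drift has the form $f_m(u)u$. As $m\to\infty$, $f_m\to\tau$ uniformly away from the points $\pm\hat a_j$, and $f_m(\pm\hat a_j)\to\|a_j\|$. Near $\pm\hat a_j$ we have $\tau\le f_m\le\|a_j\|+o(1)$. Thus (2.2) converges pointwise to the coercive convex function

$$
G_\tau(t)=\max\Big[\max_{u\in S}\{W_\nu(u)-\tau u't\},\ \max_j|W_\nu(a_j)-a_j't|\Big],
$$

and the set of minimizers of $G_\tau$ is realizable.

As $\tau\to0$, these minimizers accumulate in the feasible set of (4.1). Along a great circle, $W_\nu$ has locally the increments of a time-changed Brownian motion. So a fixed direction is almost surely not a maximizer, and $t=0$ is strictly feasible. For every $t$ we have $G_\tau(t)\ge d-\tau u^{*\prime}t$, with equality up to $o(\tau)$ at each strictly feasible $t$. Every accumulation point therefore solves (4.1). □

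**Proof of Lemma 5.1.** Suppose that such lines exist. We suppress the index $m$. Let $e$ be a unit vector along the line, and put

$$
\alpha=e'T,\qquad g(u)=\mu(u)'e,\qquad H(u)=W(u)-\alpha g(u),\qquad d=G(T).
$$

Then $|g|\le1$, $\alpha=O_p(1)$, and $H(u)=W(u)-\mu(u)'T+o_p(1)$ uniformly in $u$. In particular, $\max|H|=d+o_p(1)$. Call a random direction $u$ *nearly active* if $H(u)=d+o_p(1)$.

*Step 1: Among any three nearly active directions, the smallest $\Delta$-distance is $o_p(1)$.*

Fix $r>0$. We use the cutting construction of Clarkson (1987) and Haussler and Welzl (1987). By the $\epsilon$-net theorem, there is a set of points, of size bounded in terms of $p$ and $r$, that meets every wedge $\{z:(u'z)(v'z)<0\}$ of mass greater than $r/(6p)$. The hyperplanes orthogonal to these points, together with the coordinate hyperplanes, cut $R^p$ into pointed cones of $\Delta$-diameter at most $r/(6p)$. Triangulate them. We obtain a bounded number of simplicial cones. For each of them, $\operatorname{sgn}(u'z)$ is constant on the cone for all $z$ outside a set of mass $r/6$.

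Consider three of these cones that contain points at mutual distances at least $r$. Let $E_i$ be the set of $z$ whose sign is constant on each of the three cones, with the sign on cone $i$ opposite to the other two. Then $\nu(E_i)+\nu(E_j)\ge r/2$ for $i\ne j$. So two of the sets, say $E_1$ and $E_2$, have mass at least $r/4$.

Let $Z_i$ be the contribution of the white noise on $E_i$ to $W$ on cone $i$. For fixed real $a$, let $M_i(a)$ be the maximum of $W-ag$ over the unit vectors of cone $i$. Given the noise outside $E_1\cup E_2$,

$$
\big(M_1(a)-M_3(a),\ M_2(a)-M_3(a)\big)=\text{constant}+2(Z_1,Z_2).
$$

Here $Z_1$ and $Z_2$ are independent normal variables with variances at least $r/4$. So the probability that both differences are at most $3\eta$ in absolute value is $O(\eta^2)$.

The functions $M_i$ are 1-Lipschitz. Use a grid of mesh $\eta$ in a bounded interval. The probability that both differences are at most $\eta$ in absolute value, for some $a$ in the interval, is then $O(\eta)$, uniformly in $m$. Summing over the triples of cones and letting $\eta\to0$ proves Step 1.

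*Step 2: The nearly active directions gather at an antipodal pair.*

Since $T$ minimizes $G$, there are maximizers $u_0,\dots,u_p$ of $W(u)-\mu(u)'T$ such that zero is in the convex hull of the $\mu(u_j)$. One of them, say $u_0$, has $\mu(u_0)'T\ge0$. Hence

$$
W(u_0)\ge d.
\tag{A.1}
$$

The problem is radial, so zero is also in the convex hull of the $u_j$. For almost every $z$, the signs of the $u_j'z$ are therefore not all equal. Thus the wedges between $u_0$ and $u_1,\dots,u_p$ cover a set of mass one.

Choose $v$ among the $u_j$ with $\Delta(u_0,v)\ge1/p$. By Step 1, every nearly active direction is within $o_p(1)$ of $u_0$ or of $v$. Applying this to the $u_j$, the covering property gives $\Delta(u_0,v)=1-o_p(1)$. Equivalently, $\Delta(u_0,-v)=o_p(1)$.

*Step 3: The location of this pair is nonrandom.*

Choose constants $r_m\to0$ such that $\Delta(u_0,-v)\le r_m$ with probability tending to one. Let $(a,b)$ be a nonrandom pair of directions maximizing $|g(a)-g(b)|$ subject to $\Delta(a,b)\le r_m$. By (2.1),

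$$
\begin{aligned}
|H(a)-H(b)|&\ge|\alpha|\,|g(u_0)-g(-v)|-o_p(1)\\
&=|H(u_0)-H(-v)|-o_p(1)=2d-o_p(1).
\end{aligned}
$$

Since $\max|H|=d+o_p(1)$, one of $\pm a$ is nearly active. By Step 2, $a$ is within $o_p(1)$ of one of $\pm u_0$. Then (2.1) and (A.1) give

$$
|W(a)|\ge d-o_p(1).
\tag{A.2}
$$

*Step 4: A contradiction.*

Parametrize a great circle through $a$ by $\Delta$-length, starting from $a$. Its circumference is $2$. Let $v_1,v_2,v_3$ have parameters $1/6$, $5/6$ and $3/2$. They lie in no closed half-circle, so $\mu(v_j)'T\le0$ for some $j$. Hence $d\ge\min_jW(v_j)$.

The covariance of $W$ is $1-2\Delta$, and the four parameters are distinct modulo one. So $(W(a),W(v_1),W(v_2),W(v_3))$ has a nondegenerate normal distribution that does not depend on $m$. The event $\min_jW(v_j)>|W(a)|+1$ thus has a fixed positive probability. This contradicts (A.2). □

## REFERENCES

Bai, Z.-D. and He, X. (1999). Asymptotic distributions of the maximal depth estimators for regression and multivariate location. *Ann. Statist.* **27** 1616–1637.

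Balabdaoui, F. and Wellner, J. A. (2014). Chernoff's density is log-concave. *Bernoulli* **20** 231–244.

Cattaneo, M. D., Cox, G. F., Jansson, M. and Nagasawa, K. (2025). Continuity of the distribution function of the arg max of a Gaussian process. arXiv:2501.13265.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

Clarkson, K. L. (1987). New applications of random sampling in computational geometry. *Discrete Comput. Geom.* **2** 195–222.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* **26** 1139–1170.

Haussler, D. and Welzl, E. (1987). $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.* **2** 127–151.

He, X. and Portnoy, S. (1998). Asymptotics of the deepest line. In *Applied Statistical Science III* (S. E. Ahmed, M. Ahsanullah and B. K. Sinha, eds.) 71–81. Nova Science, New York.

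Hempel, A. B., Goulart, P. J. and Lygeros, J. (2015). Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control* **60** 1064–1069.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26** 755–770.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. Roy. Statist. Soc. Ser. B* **86** 586–622.

Mallick, S., Sarkar, S. and Kuchibhotla, A. K. (2023). Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058.

Massé, J.-C. (2002). Asymptotics for the Tukey median. *J. Multivariate Anal.* **81** 286–300.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* **80** 309–323.

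Minsker, S. and Shen, Y. (2024). Improved performance guarantees for Tukey's median. arXiv:2410.00219.

Nolan, D. (1999). On min-max majority and deepest points. *Statist. Probab. Lett.* **43** 325–334.

Robinson, S. M. (1977). A characterization of stability in linear programming. *Oper. Res.* **25** 435–447.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton Univ. Press.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth (with discussion). *J. Amer. Statist. Assoc.* **94** 388–402.

Saks, S. (1937). *Theory of the Integral*, 2nd ed. Stechert, New York.

Tukey, J. W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians, Vancouver* **2** 523–531.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Zuo, Y. (2018). Large sample properties of the regression depth induced median. arXiv:1809.09896.
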